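# Intraday Seasonality and Spurious Criticality: Limit Theory for the Hawkes Likelihood Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hawkes models fitted to trade arrivals often report a branching ratio close to one and a power law kernel. We prove that a deterministic intraday profile can produce both findings. Trades follow a univariate Hawkes process with a periodic baseline that is bounded above and away from zero. The true kernel, possibly zero, is subcritical and nonincreasing, and it decays exponentially on the time scale of the durations between trades. The likelihood is maximized over all nonincreasing kernels, with a baseline that is constant on a fixed number of bins. Suppose that this model cannot reproduce the profile, as happens when a jump falls inside a bin. Then, as the number of trades per day grows, the estimated branching ratio converges to one, whatever its true value. For step profiles and for a class of fractal profiles, we find the whole estimated kernel up to an error that vanishes in $L_1$. It is the true kernel plus an explicit spurious component. With jumps, this component solves a differential equation. With roughness index $\gamma<1/2$, it has a power law tail with exponent $3/2+\gamma$. Under a weak regularity condition on the profile, the estimated mass at short lags remains consistent for the true branching ratio.

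**Key Words:** branching ratio; Hawkes process; intraday profile; misspecification; nonparametric maximum likelihood.

**JEL Codes:** C14, C41, C58.

## 1 Introduction

We study what a Hawkes model estimates when the intraday profile of trading is omitted or modelled coarsely. Sancetta (2021) represents this profile by a step function and finds hundreds of jumps in it for liquid futures. That paper ends with a conjecture: the good empirical performance of self exciting models could be a consequence of seasonality that they leave out.

The conjecture bears on two well known findings. The fitted branching ratio, which is the mean number of events triggered by one event, is close to the critical value of one, and the fitted kernel decays as a power (Hardiman et al., 2013). These two findings are the assumptions of the microstructural theory of rough volatility (Jaisson and Rosenbaum, 2016). Simulations and data show that a misspecified baseline inflates the branching ratio (Filimonov and Sornette, 2015, Omi et al., 2017). They do not say what the estimator converges to.

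The mechanism is as follows. A moving average of recent trades tracks the profile, provided that its weights sum to one. In a liquid market the likelihood gains more from this average than from its own baseline. It therefore discards the baseline and tops up the true kernel until the total mass is one. We make this precise and identify the mass that is added.

### 1.1 Paper Outline and Contribution

Section 2 gives the model. The number of trades per day is of order $K\to\infty$. The true kernel $\phi_0$ has mass $\eta<1$ and acts at lags of order $1/K$. The estimator $\hat\phi$ maximizes the likelihood over nonincreasing kernels, with a fixed set of bins for the baseline. Theorem 1 shows that the mass of $\hat\phi$ converges to one whenever the profile is unmodelled in the sense of Condition 3. No smoothness is required, and a likelihood based on one day suffices. Under bounds on the $L_2$ modulus of continuity of the profile, Theorem 2 finds the order $b$ of the lag at which the estimate stops being reliable.

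Section 3 contains the main results. For step profiles (Theorem 3) and fractal profiles (Theorem 4),

$$\hat\phi(x)=\phi_0(x)+\frac{1-\eta}{b}\,k\Big(\frac xb\Big)+\text{remainder},$$

where the remainder has $L_1$ norm $o_p(1)$. The scale $b$ and the probability density $k$ are explicit, and so is the loss of likelihood relative to the true model. Section 4 concludes. The proofs are in the Appendix.

### 1.2 Relation to Existing Technical Results

The closest result is in Jung and Lee (2026, Theorem 1 and Corollary 1). For a stationary random baseline with exponential covariance, they compute the best linear predictor of the intensity from past events. Its kernel is the true one plus a filtering term, and its mass tends to one as the baseline becomes persistent. They point out that this is a population calculation, and that a constrained likelihood estimator need not have the same target. Here we treat the likelihood estimator itself, without a parametric kernel or a stochastic model for the profile. The distinction matters: their univariate filter is exponential, whereas the density $k$ in Theorem 3 never is.

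Lee (2026) finds empirically that the fitted mass at short lags is stable across baseline specifications, while the total mass is not. Theorem 2 offers an explanation. Petrillo (2026) shows that a stationary Hawkes process with a continuous nonzero kernel has the law of a Cox process exactly when the kernel is exponential. That question concerns equality of laws, while ours concerns estimation under misspecification.

For spurious persistence in GARCH models, see Mikosch and Stărică (2004) and Hillebrand (2005). The view of a misspecified model as a filter comes from Nelson and Foster (1994). We also borrow three techniques. The likelihood is controlled by exponential inequalities and entropy, as in van de Geer (1995). The equation in Theorem 3 has the form of the optimal transition profile in the theory of phase transitions (Modica, 1987). The kernel in Theorem 4 is found by the spectral factorization method of Wiener (1949).

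## 2 The Model

Time is measured in days. Trades form a point process $N$ on $\mathbb R$ with stochastic intensity

$$\lambda(t)=K\mu(t)+\int_{[t-1,t)}\phi_0(t-s)\,dN(s),\qquad \phi_0(x)=Kg(Kx)1_{(0,1]}(x).\tag{1}$$

We use the version given by the cluster construction of Hawkes and Oakes (1974). The integer $K$ measures liquidity, and all limits are for $K\to\infty$. A similar scaling is used by Clinet and Potiron (2018).

The econometrician divides the day into a fixed number $L\ge1$ of equal bins. A *bin function* is a nonnegative function of period one that is constant on each bin.

**Regularity Conditions.**

**Condition 1** *(Trades) The profile $\mu$ is deterministic, measurable and of period one, with $0<\inf\mu\le\sup\mu<\infty$. The function $g\geq0$ is nonincreasing, $g(x)\le Ce^{-x/C}$ for some finite $C$, and $\eta:=\int_0^\infty g<1$.*

**Condition 2** *(Sample) The process is observed on $[-1,n]$, where the integer $n$ may depend on $K$ and $1\le n\le K$.*

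**Condition 3** *(Unmodelled Seasonality) There is no pair of a bin function $m$ and an integrable $\chi\ge0$ such that $\mu(t)=m(t)+\int_0^1\chi(x)\mu(t-x)\,dx$ for almost all $t$.*

**Remarks on the Conditions.** The case $g=0$ is pure seasonality, where $N$ is a Poisson process. Condition 3 holds in each of the following cases.

1. $L=1$ and $\mu$ is not almost everywhere constant. Integrating the equation over a day gives $\int\chi\le1$. Every Fourier coefficient of $\chi$ at a nonzero frequency then has modulus less than one, which forces $\mu$ to be constant.
2. $\mu$ has a jump in the interior of a bin. The right hand side of the equation is continuous there.
3. $z^{-1}\int_0^1(\mu(t+z)-\mu(t))^2dt$ is unbounded as $z\downarrow0$. By the Riemann–Lebesgue lemma, the equation would make the $j$th Fourier coefficient of $\mu$ of order $1/|j|$, and the ratio would be bounded.

### 2.1 Notation

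We write $a\lesssim a'$ if $a\le Ca'$ for a constant $C$ free of $K$, and $a\asymp a'$ if this holds in both directions. The $L_p$ norm of a function is $|\cdot|_p$, taken over one day if the function is periodic. Convolution is denoted by $*$. For periodic $f$, let

$$\omega_f(z)=\int_0^1(f(t+z)-f(t))^2dt.$$

### 2.2 Estimation

A parameter $\theta=(m,\phi)$ consists of a bin function $m$ and a nonincreasing integrable function $\phi\ge0$ on $(0,1]$. Its intensity and its loglikelihood per day are

$$\lambda_\theta(t)=Km(t)+\int_{[t-1,t)}\phi(t-s)\,dN(s),\qquad \mathcal L(\theta)=\frac1n\int_0^n\ln\lambda_\theta\,dN-\frac1n\int_0^n\lambda_\theta\,dt.$$

The factor $K$ only normalizes $m$ and need not be known. Let $\hat\theta=(\hat m,\hat\phi)$ be any maximizer of $\mathcal L$. One exists with probability going to one (Lemma 3). No bound is imposed on the mass of $\hat\phi$. Define

$$\hat\Phi(a)=\int_0^a\hat\phi(x)\,dx,\qquad \hat\eta=\hat\Phi(1),\qquad \hat\ell=\mathcal L_0-\mathcal L(\hat\theta),$$

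where $\mathcal L_0$ is the loglikelihood per day of the true intensity (1). Thus $\hat\eta$ is the estimated branching ratio, and $\hat\ell$ is the loss relative to an oracle who knows $\mu$ and $g$.

### 2.3 Spurious Criticality

**Theorem 1** *Under the Regularity Conditions, $|\hat m|_\infty\to0$ and $\hat\Phi(a)\to1$ in probability, for every fixed $a\in(0,1]$. In particular, $\hat\eta\to1$ in probability. Moreover, $\hat\ell=o_p(K)$.*

When $g=0$, the best Poisson model on the same bins loses an amount of order $K$. The Hawkes model recovers all but a vanishing fraction of this loss, although no trade excites any other. This confirms the mechanism conjectured in Sancetta (2021).

### 2.4 The Reliable Part of the Estimate

**Theorem 2** *Suppose that Conditions 1 and 2 hold, and that $\omega_\mu(z)\lesssim z^{2\gamma}$ for some $\gamma\in(0,1/2]$. Let $b=K^{-1/(1+2\gamma)}$ and let $a=a_K\in(0,1]$ be deterministic.*

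*(i) If $a/b\to0$, then $\int_0^a|\hat\phi-\phi_0|\to0$ in probability. If also $Ka\to\infty$, then $\hat\Phi(a)\to\eta$ in probability.*

*(ii) Suppose in addition that Condition 3 holds and that $\omega_\mu(z)\asymp z^{2\gamma}$ as $z\downarrow0$. If $a/b\to\infty$, then $\hat\Phi(a)\to1$ in probability.*

Under the conditions of (ii), the cumulative kernel has one plateau at the true branching ratio and another at one. Part (i) also gives a remedy. Let $\bar N$ be the average daily number of trades. Since $\hat\Phi$ is monotone and $\bar N/K$ converges to a positive constant, $\hat\Phi(\ln\bar N/\bar N)$ is consistent for $\eta$. This requires no knowledge of $\gamma$.

## 3 The Shape of the Spurious Kernel

For $u>0$, let $X_u$ be the intensity at time zero of the stationary Hawkes process with baseline $u$ and kernel $g$. Define

$$q(u)=\mathbb E X_u^{-1},\qquad A=\frac1{1-\eta}\int_0^1\mu(t)\,q(\mu(t))\,dt.$$

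Under pure seasonality, $X_u=u$ and $A=1$. Both theorems below assert, for a specific scale $b$ and density $k$, that

$$\int_0^1\Big|\hat\phi(x)-\phi_0(x)-\frac{1-\eta}{b}\,k\Big(\frac xb\Big)\Big|\,dx\to0\quad\text{in probability}.\tag{2}$$

### 3.1 Profiles with Jumps

Let $\mu=\mu_j$ on $(\delta_{j-1},\delta_j]$, where $0=\delta_0<\dots<\delta_J=1$. Set $\mu_0=\mu_J$ and $\Delta_j=\mu_{j-1}-\mu_j$, and define

$$V(s)=-\sum_{j=1}^J\mathbb E\Big[X_{\mu_j}\ln\Big(1+\frac{s\Delta_j}{X_{\mu_j}}\Big)\Big],\qquad s\in[0,1].$$

**Theorem 3** *Suppose that the Regularity Conditions hold for this step profile. Let $G$ solve*

$$G'=-\sqrt{2V(G)/A},\qquad G(0)=1.\tag{3}$$

*Then (2) holds with $b=K^{-1/2}$ and $k=-G'$. Moreover, in probability,*

$$K^{-1/2}\hat\ell\to\int_0^1\sqrt{2AV(s)}\,ds.$$

The limit does not depend on the bins. As long as one jump falls inside a bin, adding bins changes neither $k$ nor the leading term of the loss. The density $k$ is never exponential, because $V$ has a strictly positive fourth derivative. Its tail decays at the exponential rate $\sqrt{V''(0)/A}$.

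For example, take a Poisson market with one trade per second in one part of the day and two in the other. Then $K=86400$ and $V''(0)=3/2$. The limit formula gives a critical kernel whose tail has a time constant of four minutes.

### 3.2 Fractal Profiles

Let $\gamma\in(0,1/2)$. We call a continuous profile *$\gamma$-fractal* if, as $z\downarrow0$, the measures

$$z^{-2\gamma}(\mu(t+z)-\mu(t))^2dt$$

converge weakly on the circle $\mathbb R/\mathbb Z$ to a finite nonzero measure $\nu$. An example is $\mu(t)=\exp\{W(t)-tW(1)\}$, for almost every fixed path $W$ of a fractional Brownian motion with Hurst index $\gamma$. This follows from the almost sure $L_2$ modulus of $W$ (Marcus and Rosen, 2008), with $\nu(dt)=\mu(t)^2dt$.

**Theorem 4** *Suppose that Conditions 1 and 2 hold and that $\mu$ is $\gamma$-fractal. Put $\alpha=\gamma+1/2$, $c_\gamma=\Gamma(1+2\gamma)\sin(\pi\gamma)$, and*

$$b=\Big(\frac{A}{c_\gamma K\int q(\mu)\,d\nu}\Big)^{1/(2\alpha)}.$$

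*Let $k$ be the density of the first positive value of a random walk whose steps have characteristic function $(1+|\xi|^{2\alpha})^{-1}$. Then (2) holds, and*

$$k(x)\sim\frac{\alpha}{\Gamma(1-\alpha)}\,x^{-1-\alpha},\qquad x\to\infty.\tag{4}$$

*Moreover, $b\hat\ell\to A/\{2\sin(\pi/(2\alpha))\}$ in probability.*

The shape $k$ depends on nothing but $\gamma$. Jaisson and Rosenbaum (2016) derive a rough intensity with index $\alpha-1/2$ from a nearly critical kernel with tail $x^{-1-\alpha}$, $\alpha\in(1/2,1)$. Theorem 4 runs in the other direction. Roughness of a deterministic profile makes the likelihood report a critical kernel whose limit has exactly this exponent, even for Poisson data.

## 4 Conclusion

Under the Regularity Conditions, the estimated branching ratio has the same limit for every true value. For step and fractal profiles, the estimated kernel measures self excitation at short lags and the irregularity of the profile at longer ones. This does not show that real markets are subcritical. It shows that a critical power law fit is not, by itself, evidence that they are critical.

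The results leave out profiles that vary randomly across days, true kernels with long memory, and a number of bins that grows with $K$.

# Appendix

## A.1 Proofs

We need more notation. The $L_p$ norm of a random variable is $\|\cdot\|_p$. We write $a\lessapprox a'$ if $a\lesssim K^\epsilon a'$ for every $\epsilon>0$. A quantity is *negligible* if it is $O(K^{-p})$ for every $p$. The mass of $\phi_0$ differs negligibly from $\eta$, and we denote it by $\eta$ too. The letter $c$ denotes a positive constant. Let $\langle f\rangle=n^{-1}\int_0^nf(t)\,dt$.

Put $X=\lambda/K$, $dM=dN-\lambda\,dt$ and $\rho=\sum_{j\ge0}\phi_0^{*j}$. Then $(1-\eta)\rho$ is a probability measure with mean $O(1/K)$, and $h:=\mathbb EX=\rho*\mu$. Hence $|(1-\eta)h-\mu|_2\to0$. By Jensen's inequality, this norm is $O(K^{-\gamma})$ if $\omega_\mu(z)\lesssim z^{2\gamma}$. Also $\omega_h\asymp\omega_\mu$, because the Fourier transform of $\rho$ has modulus between $(1+\eta)^{-1}$ and $(1-\eta)^{-1}$.

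The centred process $d\tilde N=dN-Kh\,dt$ satisfies $\tilde N=\rho*M$. So, for deterministic $a$ and $a'$,

$$Cov\Big(\int a\,d\tilde N,\int a'\,d\tilde N\Big)=K\int(\rho^\top a)(\rho^\top a')\,h\,ds,\qquad \rho^\top a(s):=\int a(s+y)\rho(dy).\tag{A.1}$$

In particular, $\|\int a\,d\tilde N\|_2\lesssim\sqrt K|a|_2$. For a parameter $\theta=(m,\phi)$,

$$\lambda_\theta-\lambda=Ke+\psi*d\tilde N,\qquad e:=m+\phi*h-h,\qquad\psi:=\phi-\phi_0.$$

For a process $U$, Fubini's theorem gives

$$\langle U\,(\psi*d\tilde N)\rangle=\int_0^1\psi(x)T_U(x)\,dx,\qquad T_U(x):=\frac1n\int_{(-x,n-x]}U(s+x)\,d\tilde N(s).$$

Let $r(x)=x-1-\ln x$ and $D(\theta)=\langle\lambda\,r(\lambda_\theta/\lambda)\rangle$. The inequality $r(x(1-w))\ge0$ shows that, for any process $w<1$,

$$D(\theta)\ge\langle w(\lambda_\theta-\lambda)\rangle-\langle\lambda\,r(1-w)\rangle.\tag{A.2}$$

Note that $r(1-w)\le w^2$ for $|w|\le1/2$.

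We first show that the estimator nearly minimizes $D$. Each theorem then follows from a choice of $w$ in (A.2). The right hand side of (A.2) is affine in $\theta$, which makes it easy to control at a random parameter.

**Blocks.** Let $\tau=1/\lceil K/\ln^2K\rceil$ and $B_i=((i-1)\tau,i\tau]$. In the cluster construction, independent families are founded at Poisson rate $K\mu$. The size of a family has an exponential moment, so $\|N(B_i)\|_p\lesssim K\tau\lessapprox1$ for every $p$. The duration of a family, multiplied by $K$, also has an exponential moment.

Delete the families that last longer than $\tau$, and truncate the kernel at lag $\tau$ in the formula for $X$. On each block, this changes $N$ (in total variation) and $X$ (in supremum norm) by amounts that are negligible in every $L_p$. After the change, $(N,X)$ on $B_i$ depends only on the families founded in $B_{i-2}\cup B_{i-1}\cup B_i$. The moments below involve polynomially many blocks and Lipschitz functions of $X$. In computing them we may therefore treat groups of blocks whose indices are at least three apart as independent.

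### A.1.1 Preparatory Lemmas

Conditions 1 and 2 are in force throughout. We start with moment bounds.

**Lemma 1** *Let $a$ be deterministic and supported in $[-2,n]$, or in $[-2,n]^2$ for (c).*

*(a) For every $p\geq2$, $\|\int a\,d\tilde N\|_p^2\lessapprox\sum_i\sup_{B_i}a^2$.*

*(b) For every $\epsilon>0$, with probability going to one, $|\tilde N(E)|\le K^\epsilon(1+K|E|)^{1/2}$ for all intervals $E\subset[-2,n]$.*

*(c) $Var(\iint a\,d\tilde N\,d\tilde N)\lessapprox\sum_{i,j}\sup_{B_i\times B_j}a^2$.*

**Proof.** For (a), split the blocks into three classes modulo three and apply the Marcinkiewicz–Zygmund inequality to each. For (b), use (a) with large $p$ and a union bound over the $O(K^4)$ intervals made of whole blocks. The same union bound controls $\max_iN(B_i)$, which covers the two incomplete blocks.

For (c), let $U_{ij}$ be the integral over $B_i\times B_j$, so that $\|U_{ij}\|_2\lessapprox\sup_{B_i\times B_j}|a|$. The covariance of $U_{ij}$ and $U_{i'j'}$ vanishes if one of the four indices is at least three away from the others. It also vanishes if $\{i,j\}$ is at least three away from $\{i',j'\}$. In all other cases, $(i',j')$ is within a bounded distance of $(i,j)$ or $(j,i)$. Thus each term is correlated with $O(1)$ others. ■

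Next, we bound the effect of a change in the profile.

**Lemma 2** *(a) The function $q$ is Lipschitz on $[\inf\mu,\sup\mu]$. For each $t$ there is a coupling such that, up to a negligible term,*

$$\mathbb E|X(t)-X_{\mu(t)}|\le\int|\mu(t-y)-\mu(t)|\,\rho(dy).$$

*(b) For a deterministic integrable $\chi$ on $(0,1]$, the function $f(t)=K^{-1}Cov\big(1/X(t),(\chi*dN)(t)\big)$ satisfies $|f|_\infty\lesssim|\chi|_1$ and $\omega_f\lesssim|\chi|_1^2\,\omega_\mu$.*

**Proof.** If $\mu'\le\mu$, we can write $N=N'+N''$ with independent Hawkes processes whose profiles are $\mu'$ and $\mu-\mu'$. Then $X-X'\ge0$ is independent of $N'$ and has mean $\rho*(\mu-\mu')$. Two arbitrary profiles are compared through their pointwise minimum. This gives (a), the negligible term being due to the truncation in (1).

In (b), the first bound holds because $1/X$ is bounded. For $\inf\mu\le\mu'\le\mu$, independence gives

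$$K^{-1}\mathbb E\Big|\frac{\chi*dN}{X}-\frac{\chi*dN'}{X'}\Big|\lesssim|\chi|*\rho*(\mu-\mu')+|\chi|_1\,\rho*(\mu-\mu').$$

The product of the means satisfies the same bound. Compare $\mu$ with $\mu(\cdot+z)$ and use Young's inequality. ■

The following lemma passes from the likelihood to $D$.

**Lemma 3** *With probability going to one, $\hat\theta$ exists and there is a parameter $\theta=(m,\phi)$ such that $|m-\hat m|_\infty+|\phi-\hat\phi|_1\lesssim1/K$,*

$$|m|_\infty+|\phi|_1\lesssim1,\qquad\phi(x)\lesssim\bar\phi(x):=\min\{K^4,1/x\},$$

$$\big(1-O(1/\ln K)\big)D(\theta)\le\hat\ell+O(K^{1/3}\ln^4K).$$

**Proof.** By Lemma 1(b), we may assume that $N[-1,n]\asymp nK$, and that $N(-x,n-x]\asymp nK$ for all $x\in[0,1]$. Then $\langle\lambda\rangle\lesssim K$, and every parameter satisfies $\langle\lambda_\theta\rangle\asymp K(|m|_\infty+|\phi|_1)$. Away from zero, $\rho$ has a density of order $K$. So by (A.1), the expected number of pairs of observed trades less than $K^{-4}$ apart is $O(nK^{-2})$. We may assume that there is no such pair.

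Let $x_1<x_2<\dots$ be the lags between trades that enter the likelihood, and let $x_0=0$. Replace a kernel by its value at $x_l$ on each $(x_{l-1},x_l]$, and by zero after the last lag. This strictly increases $\mathcal L$, unless the kernel already has this form almost everywhere. The problem is thus finite dimensional and coercive, so $\hat\theta$ exists. Optimality along the ray $s\hat\theta$ gives $\langle\lambda_{\hat\theta}\rangle=N(0,n]/n$. Hence $|\hat m|_\infty+\hat\eta\lesssim1$. Monotonicity and $x_1\ge K^{-4}$ give $\hat\phi\lesssim\bar\phi$.

Divide $(0,1]$ into $K^5$ equal cells. On each cell, let $\phi$ be $1/K$ plus the supremum of $\hat\phi$. Let $m=\hat m+1/K$. The bounds on $\theta$ follow. Since $\lambda_\theta\ge\lambda_{\hat\theta}$, we have $\mathcal L(\theta)\ge\mathcal L(\hat\theta)-O(1)$. Moreover,

$$\mathcal L_0-\mathcal L(\theta)=D(\theta)-\frac1n\int_0^nH\,dM,\qquad H:=\ln(\lambda_\theta/\lambda),\qquad|H|\lesssim\ln K.\tag{A.3}$$

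Define $\theta_j$ by rounding $\ln m$ and $\ln\phi$ down to multiples of $2^{-j}$, and let $H_j=\ln(\lambda_{\theta_j}/\lambda)$. Then $|H-H_j|\le2^{-j}$, and $\theta_j$ determines $\theta_{j-1}$. There are $O(2^j\ln K)$ possible levels, and a monotone kernel is determined by the cells at which it crosses them. So $\theta_j$ lies in a deterministic set whose log cardinality is of order $z_j:=2^j\ln^2K$.

For a locally bounded predictable $F$, the process $\exp\{s\int F\,dM-\int(e^{sF}-1-sF)\lambda\,dt\}$ is a supermartingale. Consider $e^{O(z_j)}$ such integrands and a fixed $s>0$. By a union bound, outside an event of probability $1/K$,

$$\int_0^nF\,dM\le s\int_0^nF^2\lambda\,dt+O(z_j/s)$$

for each of them that satisfies $|sF|\le1$ on $[0,n]$.

Choose $2^{j_0}\asymp K^{1/3}$ and $2^{j_1}\asymp K$. For $j_0<j\le j_1$, take $F=H_j-H_{j-1}$ and $s=2^{j-1}\min\{1,\sqrt{z_j/(nK)}\}$. The bound is of order $\sqrt{nK2^{-j}}\ln K+\ln^2K$, and its sum over $j$ is $O(nK^{1/3}\ln K)$. The remainder $H-H_{j_1}$ contributes $O(n)$.

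Finally, take $F=H_{j_0}$ and $s=\ln^{-2}K$. Since $H^2\le(2+|H|)\,r(e^H)$, this term is $O(nD(\theta)/\ln K+nK^{1/3}\ln^4K)$. Insert these bounds in (A.3). ■

From now on, $\theta=(m,\phi)$ is the parameter of Lemma 3, and we work on the event of that lemma. We write $\Phi(a)=\int_0^a\phi$. It suffices to prove the statements about $\hat m$ and $\hat\phi$ for $m$ and $\phi$.

To bound $\hat\ell$ from above, let $k$ be a bounded nonincreasing probability density on $(0,\infty)$, and let $K^{c-1}\le b\lesssim K^{-1/2}$. Let $\kappa$ be the probability density on $(0,1]$ proportional to $k(\cdot/b)$. Define

$$\theta^\circ=\big(0,\phi_0+(1-\eta)\kappa\big),\qquad d=\kappa*\mu-\mu.$$

Then $\lambda_{\theta^\circ}-\lambda=K(d+\beta)$, where

$$\beta=\kappa*\big((1-\eta)h-\mu\big)+(1-\eta)K^{-1}\kappa*d\tilde N.$$

**Lemma 4** *Let $Q=K|d|_2^2+K|(1-\eta)h-\mu|_2^2+1/b$. Then $\sup_{[0,n]}|\beta|=o_p(1)$, $D(\theta^\circ)=O_p(Q)$, and $\hat\ell\le D(\theta^\circ)+O_p(\sqrt Q)$.*

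**Proof.** The first term of $\beta$ is at most a constant times $|(1-\eta)\kappa*\rho-\kappa|_1\lesssim1/(Kb)$. For the second, write $\kappa$ as a mixture of uniform densities on intervals $(0,y]$. The mixing law gives $1/y$ the mean $\kappa(0+)\lesssim1/b$. Lemma 1(b) then bounds the second term by a multiple of $K^\epsilon(Kb)^{-1/2}$.

Now $X+d\ge\kappa*\mu\ge\inf\mu$. So, with probability going to one, $\lambda_{\theta^\circ}$ coincides on $[0,n]$ with $\lambda':=\max\{\lambda_{\theta^\circ},K\inf\mu/2\}$. Both $r(x)$ and $\ln^2x$ are at most $(x-1)^2/x$. Hence $\langle\lambda r(\lambda'/\lambda)\rangle$ and $\langle\lambda\ln^2(\lambda'/\lambda)\rangle$ are at most a constant times $K\langle(d+\beta)^2\rangle$, whose mean is $O(Q)$ by (A.1). Apply the identity in (A.3) to $\theta^\circ$ and use the martingale isometry. ■

Take $k=1_{(0,1]}$ in Lemma 4, and note that $|d|_2^2\le\int\kappa\,\omega_\mu$. Choosing $b=K^{-1/2}$, and then $b=K^{-1/(1+2\gamma)}$, we obtain from Lemmas 3 and 4 that

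$$D(\theta)+|\hat\ell|=o_p(K)\ \text{ in general},\qquad D(\theta)=O_p(K^{1/(1+2\gamma)})\ \text{ if }\omega_\mu(z)\lesssim z^{2\gamma}.\tag{A.4}$$

The last lemma deals with the randomness of $\theta$ in (A.2).

**Lemma 5** *(a) If $\|T(x)\|_2\le\sigma$ for all $x$, then $\int_0^1(\phi+\phi_0)|T|$ is bounded by a variable with mean $O(\sigma\ln K)$. The same holds for $|\langle eU\rangle|$ if $\|\langle fU\rangle\|_2\le\sigma|f|_\infty$ for all deterministic periodic $f$.*

*(b) Suppose that $\omega_\mu(z)\lesssim z^{2\gamma}$ and that $\|\langle fU\rangle\|_2\le\sigma|f|_2$ for all such $f$. Then $|\langle eU\rangle|$ is bounded by a variable with mean $O(\sigma)$. If the conclusion of Theorem 1 holds, then $\langle eU\rangle=o_p(\sigma)$.*

**Proof.** We have $\phi+\phi_0\lesssim\bar\phi$ and $\int_0^1\bar\phi\lesssim\ln K$. Also

$$e=m+(\Phi(1)-1)h+\int_0^1\phi(x)\big(h(\cdot-x)-h\big)\,dx,\tag{A.5}$$

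and the first two terms are a bounded combination of $L+1$ deterministic functions. This proves (a).

In (b), the lags $x\le\epsilon$ in (A.5) contribute at most a variable with mean of order $\sigma\int_0^\epsilon x^{\gamma-1}dx\lesssim\sigma\epsilon^\gamma$. Take $\epsilon=1$ for the first claim. Under the conclusion of Theorem 1, the quantities $|m|_\infty$, $\Phi(1)-1$ and $\phi(\epsilon)\le2(\Phi(\epsilon)-\Phi(\epsilon/2))/\epsilon$ are $o_p(1)$. So the other terms are $o_p(\sigma)$, and we let $\epsilon\downarrow0$. ■

### A.1.2 Proof of Theorem 1

Let $f(t)$ be $\cos(2\pi jt)$ or $\sin(2\pi jt)$, and take $w=\pm sf$ in (A.2), with $0<s\le1/2$. By (A.1), Lemma 5(a) and (A.4),

$$sK|\langle fe\rangle|\le o_p(K)+O(s^2K)+O_p(\sqrt K\ln K).$$

Since $s$ is arbitrary, each Fourier coefficient of $e$ goes to zero in probability. So does each Fourier coefficient of $(1-\eta)m+\phi*\mu-\mu$.

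The pair $(m,\phi(x)dx)$ lies in a set that is compact for weak convergence. In this set, the measure consists of an atom of some mass $a$ at zero and a nonincreasing density $\chi$ on $(0,1]$. The Fourier coefficients above are continuous on the set, and they all vanish only if

$$(1-a)\mu=(1-\eta)m+\chi*\mu.$$

Condition 3 excludes $a<1$. The right hand side is nonnegative, so $a=1$, $m=0$ and $\chi=0$. By compactness, $m$ converges to zero and $\phi(x)dx$ converges to the unit mass at zero, in probability. The claim about $\hat\ell$ is in (A.4). ■

### A.1.3 Proof of Theorem 2

**Proof of (i).** Let $\Psi(a)=\int_0^a\psi$. For $a\le b$, define

$$v(x)=\Big(1-\int_0^{a-x}\phi_0\Big)1_{(0,a]}(x),\qquad U=v*dM=(v-v*\phi_0)*d\tilde N.$$

This choice gives $\int(\psi*\rho)v=\Psi(a)$, because $\psi*\rho-\psi*\rho*\phi_0=\psi$. By the martingale isometry and the periodicity of $h$,

$$\int_0^1\psi(x)\,\mathbb ET_U(x)\,dx=K\langle h\rangle\Psi(a).$$

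Fix a small $\epsilon>0$. We have the following four bounds.

- The kernel $v-v*\phi_0$ is a signed mixture, with total weight at most two, of indicators of intervals no longer than $a$. By Lemma 1(b), $|U|\le2K^\epsilon(1+Ka)^{1/2}$ for all $a$ at once, with probability going to one.
- $\mathbb E[X(t)U(t)^2]\lesssim Ka+K^\epsilon$. Indeed, the last three blocks contribute $\lessapprox1$ to $U(t)$ in every $L_p$. The rest is independent of $X(t)$ and has variance $O(Ka)$.
- By Lemma 1(c), $Var(T_U(x))\lessapprox K(1+Ka)$.
- By (A.1) and Young's inequality, $\|\langle fU\rangle\|_2\lesssim a\sqrt K|f|_2$.

Let $s=\{Kb(Ka+K^\epsilon)\}^{-1/2}$. Since $Kb$ is a positive power of $K$, the first bound gives $|sU|\le1/2$. Use $w=\pm sU$ in (A.2), divide by $sK$, and apply Lemma 5. As $a\sqrt K\le a/b\le1$, we obtain

$$|\Psi(a)|\lesssim\big(bD(\theta)+Z_a\big)\Big(\frac ab+\frac{K^\epsilon}{Kb}\Big)^{1/2},\tag{A.6}$$

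where $Z_a\geq0$ and $\mathbb EZ_a\lesssim1$ uniformly in $a\le b$. By (A.4), $bD(\theta)=O_p(1)$.

Cover $(0,10\tau]$ with the grid $a_j=j\delta/K$, where $\delta=(Kb)^{-1/4}$. It has $O(\delta^{-1}\ln^2K)$ points, so (A.6) gives $\sum_j|\Psi(a_j)|=O_p(K^\epsilon\delta)$. The $L_1$ distance between a nonnegative nonincreasing function and its averages over the grid cells is at most three times its mass in the first cell. For $\phi$ and $\phi_0$, this mass is at most $|\Psi(a_1)|+O(\delta)$. Consequently,

$$\int_0^{10\tau}|\psi|=O_p(K^{-c}).\tag{A.7}$$

If $a>10\tau$, then $\int_{10\tau}^a|\psi|\le\Psi(a)-\Psi(10\tau)+2\int_{10\tau}^1\phi_0$. This is $o_p(1)$ by (A.6) when $a/b\to0$, which proves (i).

**Proof of (ii).** Write $\phi=\int y^{-1}1_{(0,y]}\,\Pi(dy)$ for a measure $\Pi$ on $(0,1]$. Choose $z$ with $z/b\to\infty$ and $z/a\to0$. Let

$$f=h(\cdot+z)+h(\cdot-z)-2h,$$

so that $|f|_2^2\le4\omega_h(z)$ and $\omega_h(z)\asymp z^{2\gamma}$. With $h_j$ the Fourier coefficients of $h$,

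$$\big\langle f\,(\phi*h-\Phi(1)h)\big\rangle=\int\sum_{j\neq0}2|h_j|^2(1-\cos2\pi jz)\Big(1-\frac{\sin2\pi jy}{2\pi jy}\Big)\Pi(dy).$$

All terms are nonnegative, and the last factor exceeds $1/2$ for $|j|\ge1/y$. Uniformly in $y\ge a$,

$$\sum_{|j|<1/y}|h_j|^2(1-\cos2\pi jz)\lesssim(z/y)^2\,\omega_h(y/4)=o(\omega_h(z)).$$

Hence the integral is at least $\omega_h(z)\Pi([a,1])/4$ for large $K$.

By Theorem 1, the first two terms of (A.5) contribute $o_p(\omega_h(z))$ to $\langle fe\rangle$. Here we use $\langle fh\rangle=-\omega_h(z)$ and

$$|\langle fm\rangle|\le\{\omega_h(z)\,\omega_m(z)\}^{1/2}\lesssim|m|_\infty\{z\,\omega_h(z)\}^{1/2}.$$

By (A.1) and Lemma 5(a), $\int\psi T_f=O_p(\{K\omega_h(z)\}^{1/2}\ln K)$. Also $\langle\lambda f^2\rangle=O_p(K\omega_h(z))$, and (A.4) gives $D(\theta)=o_p(K\omega_h(z))$.

Take $w=sf$ in (A.2) for a small fixed $s>0$, and divide by $sK\omega_h(z)$. We get $\Pi([a,1])\le s\,O_p(1)+o_p(1)$, where the $O_p(1)$ term does not depend on $s$. So $\Phi(1)-\Phi(a)\le\Pi([a,1])\to0$ in probability, and Theorem 1 completes the proof. ■

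### A.1.4 The Common Part of the Proofs of Theorems 3 and 4

Suppose that the conditions of Theorem 2(ii) hold. Let $b\asymp K^{-1/(1+2\gamma)}$ and $R=1/b$, so that $R\asymp Kb^{2\gamma}\gtrsim\sqrt K$. Let $k$ be a bounded, continuous, nonincreasing probability density with $\int x^{2\gamma}k(x)dx<\infty$. Define $\kappa$, $\theta^\circ$ and $d$ as for Lemma 4. Then $|d|_2\lesssim b^\gamma$ and $Q\lesssim R$.

Write $X_\mu$ for $X_{\mu(t)}$, and let $p_0=d\,\mathbb E(X_\mu+d)^{-1}$. Call a deterministic periodic function $f$ *regular* if $|f|_\infty\lesssim1$ and $\omega_f(z)\lesssim z^{2\gamma}$. Products of regular functions are regular.

**Lemma 6** *Suppose that:*

*(1) $|\langle d\,f\rangle|\lesssim b^{2\gamma}$ for all regular $f$, and $S:=(\sum_{i=1}^{1/\tau}\sup_{B_i}d^2)^{1/2}\lesssim RK^{-c}$;*

*(2) $bK\langle p_0\,(\mu(\cdot-by)-\mu)\rangle\to P(y):=A(k(0)-k(y))$ for each $y>0$;*

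*(3) $bK\langle\mathbb E[X_\mu\,r(1+d/X_\mu)]\rangle\to D_0$.*

*Then the convergence in equation (2) of Section 3 holds, and $b\hat\ell\to D_0+A|k|_2^2/2$ in probability.*

**Proof.** Let $\hat k(y)=b\phi(by)1\{10\tau<by\le1\}/(1-\eta)$. By Theorems 1 and 2, $\int\hat k\to1$ in probability, and no mass escapes to zero or to infinity. Also $\hat k(y)\lesssim1/y$. Therefore, for deterministic and uniformly bounded $F_K$ converging almost everywhere to $F$,

$$\int\hat kF_K=\int\hat kF+o_p(1).\tag{A.8}$$

*Step 1: the test process.* Fix $y_0>0$ and $s\in\mathbb R$, and let $v=k+s1_{(0,y_0]}$. For $t\in B_i$, define

$$\zeta_v(t)=\frac{1-\eta}{b}\sum_{l=20}^{1/\tau}v(l\tau/b)\,\tilde N(B_{i-l}).$$

The gap of twenty blocks makes $\zeta_v(t)$ independent of the state of the process near $t$. By (A.1) and Lemma 1(a), $\zeta_v(t)$ is $\lesssim\sqrt{KR}$ in $L_2$ and $\lessapprox\sqrt{KR}$ in every higher norm. A union bound gives $\sup_{[0,n]}|\zeta_v|=o_p(K)$.

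Let $Z(t)$ be a bounded Lipschitz function of $X(t)$, which may depend periodically on $t$. For deterministic periodic $f$,

$$\|\langle f\zeta_v\rangle\|_2\lesssim\sqrt K|f|_2,\qquad\|\langle f(Z-\mathbb EZ)\zeta_v\rangle\|_2\lessapprox\sqrt R\,|f|_\infty.\tag{A.9}$$

The first bound follows from (A.1) and Young's inequality. For the second, the integral over $B_i$ has conditional mean zero given the families founded before $B_{i-2}$. Integrals over blocks at least three apart are thus uncorrelated, and each has norm $\lesssim\tau\sqrt{KR}|f|_\infty$.

If $|Z|\lesssim|d|$, then independence of distant blocks and (A.9) give

$$\|K\langle f(Z-\mathbb EZ)\rangle\|_2\lessapprox S|f|_\infty,\qquad\langle Z\zeta_v\rangle=o_p(R).\tag{A.10}$$

Put $Y=1/X$ and $\bar Y=\mathbb EY$. Lemma 2(a) gives $\langle\bar Yh\rangle\to A$. We claim that

$$K^{-1}\langle Y\zeta_v^2\rangle=RA|v|_2^2+o_p(R).\tag{A.11}$$

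The mean has this form by independence and (A.1), since $\rho$ concentrates at lags $o(b)$. Truncating $v$ at a large point $y_1$ changes the left hand side by an arbitrarily small multiple of $R$ in $L_1$. After truncation, values of $Y\zeta_v^2$ more than $(y_1+1)b$ apart are independent. The standard deviation is then $\lessapprox R\sqrt b$, which proves (A.11).

*Step 2: two expansions.* Let

$$p=\frac d{X+d},\qquad w=p+\frac{Y\zeta_v}K,\qquad D_1=K\langle Xr(1+d/X)\rangle.$$

We have $|p|\lesssim|d|$, and $1-p$ is bounded above and away from zero. So $w<1$ with probability going to one. Direct calculation gives $K\langle Xr(1-p)\rangle=K\langle pd\rangle-D_1$.

By (A.1), $K\,\mathbb E\langle(\beta-\zeta_k/K)^2\rangle=o(R)$. We expand to second order in $\beta$ and in $\zeta_v/K$, both of which are uniformly $o_p(1)$:

$$D(\theta^\circ)=D_1+K\langle p\beta\rangle+\tfrac K2\big\langle\beta^2\,(Y+O(|d|))\big\rangle+o_p(R),$$

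$$\langle\lambda r(1-w)\rangle=K\langle Xr(1-p)\rangle+\langle Yd\,\zeta_v\rangle+\tfrac1{2K}\big\langle\zeta_v^2\,(Y+O(|d|))\big\rangle+o_p(R).$$

By the Cauchy–Schwarz inequality we may replace $\beta$ by $\zeta_k/K$. The linear terms are then $o_p(R)$ by (A.10), and the $O(|d|)$ terms have mean $O(R|d|_1)=o(R)$. From (A.11),

$$D(\theta^\circ)=D_1+\tfrac12RA|k|_2^2+o_p(R),\qquad\langle\lambda r(1-w)\rangle=K\langle pd\rangle-D_1+\tfrac12RA|v|_2^2+o_p(R).\tag{A.12}$$

As functions of $X$, both $p$ and $Xr(1+d/X)$ have Lipschitz constant $O(|d|)$. By Lemma 2(a), replacing $X$ by $X_\mu$ changes their expectations by a function with $L_1$ norm $O(|d|_2K^{-\gamma})=o(b^{2\gamma})$. Together with (A.10) and assumption (3), this gives

$$|\mathbb Ep-p_0|_1=o(b^{2\gamma}),\qquad bD_1\to D_0\ \text{ in probability}.\tag{A.13}$$

*Step 3: the linear term.* Write

$$\langle w(\lambda_\theta-\lambda)\rangle=K\langle pe\rangle+\langle eY\zeta_v\rangle+\int\psi T_p+K^{-1}\int\psi T_{Y\zeta_v}=:I+II+III+IV.$$

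*Term I.* By (A.10), Lemma 5(a) and (A.13), $I=K\langle p_0e\rangle+o_p(R)$. Since $p_0=d\,q(\mu)+O(d^2)$, assumption (1) gives $K|\langle p_0f\rangle|\lesssim R$ for regular $f$. Bin indicators and shifts of $h$ and $\mu$ are regular. By Theorem 1, the first two terms of (A.5) therefore contribute $o_p(R)$.

In the third term, the lags $x\le10\tau$ contribute $O(Kb^\gamma\tau^\gamma)=o(R)$. At the other lags, replacing $h$ by $\mu/(1-\eta)$ costs $O(Kb^\gamma K^{-\gamma})=o(R)$. Now apply assumption (2) and (A.8). The same argument applies to $d=\int\kappa(x)(\mu(\cdot-x)-\mu)dx$ in place of $e$. We obtain

$$I=R\int\hat kP+o_p(R),\qquad K\langle pd\rangle=R\int kP+o_p(R).$$

*Term II.* Split $Y=\bar Y+(Y-\bar Y)$. By (A.9) and Lemma 5, the two parts are $o_p(\sqrt K)$ and $O_p(K^\epsilon\sqrt R)$. So $II=o_p(R)$.

*Term III.* For fixed $x$, split $nT_p(x)$ according to the block $B_i$ that contains $s+x$. The $i$th term has norm $\lessapprox\sup_{B_i}|d|$ and is independent of all but $O(1)$ of the others. So $T_p(x)$ has standard deviation $\lessapprox S$, and by Lemma 5(a) we may replace it by its mean.

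For $x>10\tau$, the mean is negligible by independence. For the other lags, hold $\chi=\psi1_{(0,10\tau]}$ fixed and let $f$ be the function in Lemma 2(b). Since $p=Yd+O(d^2)$, assumption (1) gives

$$\Big|\int\chi\,\mathbb ET_p\Big|\le K|\langle d\,f\rangle|+O(K|d|_2^2|\chi|_1)\lesssim R|\chi|_1.$$

This holds for every $\chi$. By (A.7), $III=o_p(R)$.

*Term IV.* First let $x\le10\tau$. The variable $\int_{B_i-x}Y(t+x)\,d\tilde N(t)$ depends only on the families founded in $B_{i-12},\dots,B_i$. Its mean is $O(K\tau)$ and its moments are $\lessapprox1$. Separate its mean from its centred part and argue as for the two bounds in (A.9). This gives $\|K^{-1}T_{Y\zeta_v}(x)\|_2\lessapprox\sqrt K+\sqrt R\lesssim R$. By the Cauchy–Schwarz inequality and (A.7), these lags contribute at most a constant times

$$\Big(\int_0^{10\tau}|\psi|\Big)^{1/2}\Big(K^{-2}\int_0^{10\tau}\bar\phi\,T_{Y\zeta_v}^2\Big)^{1/2}=o_p(R).$$

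Now let $x>10\tau$ and split $Y$ as in Term II. In $T_{(Y-\bar Y)\zeta_v}(x)$, the $i$th block term has conditional mean zero given the families founded before $B_{i-2}$. Hence $\|K^{-1}T_{(Y-\bar Y)\zeta_v}(x)\|_2\lessapprox\sqrt R$. By Lemma 1(c), the standard deviation of $K^{-1}T_{\bar Y\zeta_v}(x)$ is also $\lessapprox\sqrt R$. By Lemma 5(a), only the mean of the latter matters.

Write $\zeta_v(t)=\int a_t\,d\tilde N$. Then (A.1) gives

$$K^{-1}\mathbb ET_{\bar Y\zeta_v}(x)=\frac1n\int_0^n\bar Y(t)\,\big[\rho*(h\,\rho^\top a_t)\big](t-x)\,dt.$$

This is $O(R)$ uniformly in $x$. Let $x=by$, where $y>0$ is a continuity point of $v$. Within distance $o(b)$ of $t-x$, we have $a_t=(1-\eta)R(v(y)+o(1))$. Each of the two factors $\rho$ has mass $(1-\eta)^{-1}$. So the display equals $RAv(y)/(1-\eta)+o(R)$. The mass of $\phi_0$ beyond $10\tau$ is negligible, and (A.8) yields

$$IV=RA\int\hat kv+o_p(R).$$

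*Step 4: conclusion.* Insert Step 3 and (A.12) in (A.2). The result is

$$b\big(D(\theta)-D(\theta^\circ)\big)\ge\int(\hat k-k)P+A\int\hat kv-\tfrac A2|v|_2^2-\tfrac A2|k|_2^2+o_p(1).$$

Since $P+Ak$ is constant and $\int\hat k\to1$, the right hand side equals

$$A\Big(s\int_0^{y_0}(\hat k-k)-\frac{s^2y_0}2\Big)+o_p(1).$$

By Lemmas 3 and 4, the left hand side is at most $o_p(1)$. Taking small $s$ of either sign shows that $\int_0^{y_0}(\hat k-k)\to0$ in probability for every $y_0$.

Monotonicity turns this into pointwise convergence of $\hat k$ to $k$. Scheffé's lemma, applied along almost surely convergent subsequences, gives $|\hat k-k|_1\to0$ in probability. Together with (A.7), this proves the first claim.

Taking $s=0$ gives $D(\theta)=D(\theta^\circ)+o_p(R)$. Lemmas 3 and 4 then give $\hat\ell=D(\theta^\circ)+o_p(R)$, and the second claim follows from (A.12) and (A.13). ■

### A.1.5 Proof of Theorem 3

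The profile is not constant, so $\omega_\mu(z)\asymp z$ and $\gamma=1/2$. Since $\sum_j\Delta_j=0$,

$$V(s)=\sum_j\mathbb E\big[X_{\mu_j}\,r(1+s\Delta_j/X_{\mu_j})\big],\qquad V'(s)=\sum_j\mathbb E\frac{s\Delta_j^2}{X_{\mu_j}+s\Delta_j}.$$

Thus $V$ is increasing and $V(s)\asymp s^2$. The solution of (3) is positive and decays exponentially. So $k=\sqrt{2V(G)/A}$ is a bounded, continuous, nonincreasing probability density, and $Ak'=-V'(G)$. We verify the three assumptions of Lemma 6.

For $t=\delta_{j-1}+bu$ in the $j$th segment, $|d(t)|\lesssim G(u)$. Hence $|d|_1\lesssim b$ and $S^2\lesssim b/\tau\lesssim K^{1/2}$, which gives (1).

For fixed $u$, we have $d(t)\to\Delta_jG(u)$. For fixed $y$ and large $K$, the difference $\mu(t-by)-\mu(t)$ equals $\Delta_j$ if $u\le y$, and zero otherwise. Since $b^2K=1$, the limit in (2) is

$$\int_0^yV'(G(u))\,du=A(k(0)-k(y)).$$

Dominated convergence gives (3), with $D_0=\int_0^\infty V(G(u))\,du=A|k|_2^2/2$. The limit of $b\hat\ell$ is therefore $A|k|_2^2$. The substitution $s=G(u)$ shows that it equals $\int_0^1\sqrt{2AV(s)}\,ds$. ■

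### A.1.6 Proof of Theorem 4

We first collect the properties of $k$.

**Lemma 7** *The density $k$ in Theorem 4 is bounded, continuous and nonincreasing. It satisfies (4) and $k(0)=1/\sin(\pi/(2\alpha))$. For $y\ge0$,*

$$\frac1{2c_\gamma}\int_0^\infty k(x)\big(x^{2\gamma}+y^{2\gamma}-|x-y|^{2\gamma}\big)\,dx=k(0)-k(y).\tag{A.14}$$

**Proof.** The step law is a scale mixture of symmetric $2\alpha$-stable laws, and its characteristic function is integrable. So it has a bounded continuous even density $f$ that is nonincreasing on $(0,\infty)$.

Let $F(z)=\int_0^\infty e^{-zx}k(x)\,dx$. We use two facts about a random walk with a symmetric step density (Feller, 1971, XII.3 and XVIII.3). The ladder height law is proper, with density $k(x)=\int f(x+y)\,U(dy)$, where $U=\sum_{j\ge0}k^{*j}$. Its transform satisfies the Wiener–Hopf factorization

$$|1-F(i\xi)|^2=1-\frac1{1+|\xi|^{2\alpha}}=\frac1{1+|\xi|^{-2\alpha}}.\tag{A.15}$$

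A renewal measure is uniformly bounded on unit intervals, so the first fact gives the stated regularity of $k$.

On the right half plane, $1-F$ is bounded and has positive real part. It is therefore an outer function, which means that $\ln|1-F|$ is the Poisson integral of its boundary values. For $z>0$, this reads

$$\ln(1-F(z))=-\frac1{2\pi}\int\frac z{z^2+\xi^2}\ln(1+|\xi|^{-2\alpha})\,d\xi.$$

Substituting $\xi=zu$ and letting $z\downarrow0$ gives $1-F(z)\sim z^\alpha$. Karamata's theorem and the monotone density theorem give (4). Multiplying instead by $z$ and letting $z\to\infty$ gives

$$k(0)=\frac1{2\pi}\int\ln(1+|\xi|^{-2\alpha})\,d\xi=\frac1{\sin(\pi/(2\alpha))}.$$

Denote the left hand side of (A.14) by $P_1(y)$. From $|z|^{2\gamma}=(c_\gamma/\pi)\int(1-\cos\xi z)|\xi|^{-2\alpha}d\xi$, we get

$$P_1(y)=\frac1{2\pi}\int(1-e^{i\xi y})(1-F(i\xi))\,|\xi|^{-2\alpha}d\xi.$$

Let $\vartheta$ be smooth and compactly supported in $(0,\infty)$, with $\int\vartheta=0$. Put $\Theta(\xi)=\int\vartheta(y)e^{i\xi y}dy$. By Parseval's identity and (A.15),

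$$\int\vartheta\,(k+P_1)=\frac1{2\pi}\int\Theta(\xi)\Big(1-\frac1{1-F(-i\xi)}\Big)d\xi=-\lim_{s\uparrow1}\sum_{j\ge1}s^j(\vartheta*k^{*j})(0)=0.$$

The limit is justified by dominated convergence, because $|1-sF|\ge\sqrt s\,|1-F|$ and $|1-F(i\xi)|^{-1}\le1+|\xi|^{-\alpha}$. The terms vanish because $\vartheta*k^{*j}$ is supported in $(0,\infty)$. So $k+P_1$ is constant, and $P_1(0)=0$ identifies the constant. ■

For a $\gamma$-fractal profile, $\omega_\mu(z)\asymp z^{2\gamma}$ as $z\downarrow0$. Condition 3 then holds by the third remark in Section 2. Also $\int x^{2\gamma}k(x)dx<\infty$, because $\alpha>2\gamma$. We verify the three assumptions of Lemma 6.

*Assumption (1).* If $f$ is regular, the sum of its squared Fourier coefficients over $2^l\le|j|<2^{l+1}$ is at most a constant times $\omega_f(2^{-l-2})\lesssim2^{-2\gamma l}$. The same is true for $\mu$. Since $2\gamma<1$,

$$|\langle(\mu(\cdot-z)-\mu)f\rangle|\lesssim\sum_{l\ge0}2^{-2\gamma l}\min\{1,2^lz\}\lesssim z^{2\gamma}.$$

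Integrating against $\kappa$ gives $|\langle d\,f\rangle|\lesssim b^{2\gamma}$. The trivial bound $S\lesssim\sqrt K$ suffices, again because $2\gamma<1$.

*Assumption (2).* We have $p_0=d\,q(\mu)+O(d^2)$. By uniform continuity of $\mu$, the $O(d^2)$ term does not affect the limit. The function $q(\mu)$ is also uniformly continuous. So polarization and the fractal property give

$$b^{-2\gamma}\big\langle q(\mu)\,(\mu(\cdot-bx)-\mu)(\mu(\cdot-by)-\mu)\big\rangle\to\frac{x^{2\gamma}+y^{2\gamma}-|x-y|^{2\gamma}}2\int q(\mu)\,d\nu.$$

The left hand side is $O(x^\gamma y^\gamma)$, so we can integrate against $k(x)\,dx$. The definition of $b$ gives $Kb^{1+2\gamma}\int q(\mu)\,d\nu=A/c_\gamma$. By (A.14), the limit in (2) is $A(k(0)-k(y))$.

*Assumption (3).* Since $|d|_\infty\to0$, we have $\mathbb E[X_\mu r(1+d/X_\mu)]=p_0d/2+o(d^2)$ uniformly in $t$. By (2) and bounded convergence,

$$D_0=\tfrac12\int kP=\tfrac A2\big(k(0)-|k|_2^2\big).$$

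Lemma 6 now gives the convergence of the kernel and $b\hat\ell\to Ak(0)/2$ in probability. Lemma 7 supplies the value of $k(0)$ and the tail (4). ■
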